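# Correlated k-server on arbitrary metrics from conditional samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned sequence model lets a decision maker sample the future given the past. We study how to use such a sampler in the $k$-server problem when the metric and the correlations between requests are both arbitrary, and the benchmark is the best online policy. In this generality, known methods either take exponential time or fall back on the worst-case guarantee $O(\log^2 k)$. We give quasi-polynomial-time algorithms for every $n$-point metric of aspect ratio $\Delta$. With $k$ servers, we obtain an $O(\log n)$-approximation. With $O(k\log\log(n\Delta))$ servers, the cost is within $O(\log\log(n\Delta))$ of the best $k$-server policy. The second result follows from a new online rounding theorem, which loses a factor $1+\varepsilon$ in cost and whose additive coverage error is doubly logarithmic and independent of the horizon. Both guarantees degrade linearly with the excess log loss of the sampler, and extend to unknown Markov chains without mixing assumptions.

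## 1 Introduction

Many control problems are driven by inputs that the controller cannot influence, such as calls for vehicles or accesses to data (Sinclair et al., 2023). A model of these inputs can be trained on logs without exploration, and modern sequence models can capture long-range dependence in them. Such a model is accessible only through sampling. Turning its samples into good decisions is difficult, because the number of histories and the number of controlled states are both exponential.

We focus on the $k$-server problem (Manasse et al., 1990), in which $k$ servers move through an $n$-point metric space to meet $T$ successive requests. Against an adversary, the optimal randomized competitive ratio is $\Theta(\log^2k)$ (Bubeck et al., 2023; OpenAI, 2026). We ask how closely one can approach the *best online policy*, on every metric and for every request law, given a sampler and subexponential resources.

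In this paper, we show that quasi-polynomial time suffices for two guarantees:

- With $k$ servers, the approximation ratio is $O(\log n)$.
- With $O(k\log\log(n\Delta))$ servers, the ratio against the best $k$-server policy is $O(\log\log(n\Delta))$.

To our knowledge, the second is the first sublogarithmic guarantee for correlated requests on general metrics with this many servers, even for a known Markov chain. Our main technical contribution is the rounding theorem behind it. We do not obtain a constant ratio with exactly $k$ servers, or polynomial running time.

Within online algorithms, correlated requests have mostly been studied on the uniform metric, where the problem is paging. Karlin et al. (2000) and Lund et al. (1999) gave constant approximations to the best online policy. Pabbaraju and Vakilian (2025) improved the constant to $2$, and also treated unknown chains whose transition probabilities are bounded below. The closest work on general metrics is that of Dehghani et al. (2017). They obtain an $O(\log n)$-approximation for independent requests, and for correlated requests whose scenario tree is given explicitly. That tree has exponential size even for a Markov chain. Coester and Tudose (2026) study learning in metrical task systems with Markov inputs. As a task system, the $k$-server problem has exponentially many states.

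Within reinforcement learning and stochastic programming, general sampling methods are exponential in the horizon (Kearns et al., 2002; Shapiro and Nemirovski, 2005). For convex problems, Zhang and Jaillet (2025) and Cetin et al. (2025) run a gradient method on the scenario tree and evaluate it only where needed. The work is then exponential in the number of iterations instead. We use this device, together with Sherman's (2013) idea of penalizing a residual and then solving for it recursively. Our rounding starts from independent path sampling (Raghavan and Thompson, 1987). Earlier online roundings for general metrics route all movement through a random tree (Bansal et al., 2015), which costs a factor $\log n$. We use the tree only for rare repairs.

Section 2 defines the problem and Section 3 describes the method. Section 4 states its guarantees, Section 5 treats imperfect samplers, and Section 6 lists open questions. The remaining proofs are in the appendices.

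**Notation.** Inequalities between vectors are entrywise, $a_+=\max\{a,0\}$, and $\mathbf 1_x$ is the unit vector at $x$.

## 2 Preliminaries

Let $(X,d)$ have $n\ge2$ points, with nonzero distances in $[1,\Delta]$. For a zero-sum vector $e\in\mathbb R^X$, let $\|e\|$ be the least cost of transporting its negative part onto its positive part. The *movement* of a sequence of vectors with equal sums is
$$\operatorname{mov}(z)=\sum_{t=1}^T\|z_t-z_{t-1}\|.$$

A *configuration* is a vector in $\mathbb Z_+^X$ with sum $k$, and the initial configuration $C_0$ is given. At time $t$, a *demand* $m_t\in\mathbb Z_+^X$ with sum at most $k$ arrives. An online policy then chooses a configuration $C_t\ge m_t$. The $k$-server problem is the case $m_t=\mathbf 1_{r_t}$.

The sequence $(m_1,\dots,m_T)$ has an arbitrary law $P$, and $\mathrm{OPT}=\mathrm{OPT}(P)$ is the least expected movement of an online policy. We access $P$ through a *sampler*, which receives a prefix and completes it according to the conditional law. Real arithmetic has unit cost.

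We use four known results.

**Fact 1** (Bubeck et al., 2018). On every $N$-point metric there is a randomized $K$-server algorithm whose expected cost on every fixed sequence is at most $O(\log^2K\log N)$ times the offline optimum, plus a constant independent of the sequence.

**Fact 2** (Fakcharoenphol et al., 2004). One can efficiently sample a tree of nested partitions of $X$, with root $X$ and singleton leaves at depth $H=O(\log(2\Delta))$, that has the following properties. Nodes at depth $h$ have diameter at most $2^{-h}D$, for some $D=O(\Delta)$. With weights $w_v=2^{1-h}D$ at depth $h\ge1$, there is $1\le\sigma=O(\log n)$ such that
$$\mathbb E\sum_{v:\,|v\cap\{x,x'\}|=1}w_v\le\sigma\, d(x,x')\qquad\text{for all }x\ne x'.$$

**Fact 3** (Bansal et al., 2015, combined with Fact 2). Consider an online fractional $k$-server solution with integral start and mass at most one per point. It can be rounded online and efficiently to a $k$-server solution, losing a factor $O(\log n)$ in expected movement.

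**Fact 4** (Koutsoupias and Papadimitriou, 1995). The work function algorithm pays at most $2k-1$ times the offline optimum, plus $O(k^2\Delta)$. It can be run in time polynomial in $n,k,T$.

## 3 Moving servers with a sampler

The method first computes a nearly optimal *fractional* policy, with real-valued configurations $z_t\ge m_t$. It then rounds this policy online.

### 3.1 A penalized formulation

A *constraint process* $\ell$ assigns to each prefix of length $t$ a vector $\ell_t\in\mathbb R^X$ with sum at most zero. A *correction* is a sequence of zero-sum vectors $e_t$ with $e_0=0$. It is *adapted* if $e_t$ depends only on the first $t$ demands. Define
$$R(\ell)=\min\{\operatorname{mov}(e):e\ge\ell\},\qquad V(\ell)=\min\{\mathbb E\operatorname{mov}(e):e\ge\ell,\ e\text{ adapted}\}.$$
Thus $R(\ell)$ is a random variable, computed in hindsight on each sequence by a linear program. The fractional problem is the case $\ell_t=m_t-C_0$, for which $V(\ell)\le\mathrm{OPT}$.

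Any correction can be made feasible online by moving surplus to deficits separately at each time. This *patching* costs at most
$$2\Delta\sum_t\|(\ell_t-e_t)_+\|_1.\tag{1}$$
A penalty of this size would make a gradient method too slow. The next result, proved in Appendix A, lets us use a polylogarithmic multiple of $R$ instead.

**Proposition 1.** *Let $B\ge1$ be an integer and $\xi\in(0,1)$. There is $\kappa=O(\log^3(nT\Delta B/\xi))$ such that every constraint process with entries in $[-B,B]$ satisfies*
$$V(\ell)\le\kappa\,\mathbb ER(\ell)+\xi.$$

### 3.2 A stochastic gradient method

Fix $\varepsilon\le1/3$. For a sufficiently large absolute constant $c$, put
$$\xi=\Big(\frac{\varepsilon}{nkT\Delta}\Big)^{c},\qquad I=\Big\lceil\log_3\frac{kT\Delta}{\xi}\Big\rceil,\qquad B_i=k(3Tn^2)^i.$$
Take $\kappa\ge1$ from Proposition 1 with $B=B_I$, and set $\rho=2\kappa/\varepsilon$ and $\eta=\varepsilon/(1+\rho)$.

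The planner stays at $C_0$ until that configuration first fails to meet a demand, and treats that moment as time $1$. It has stages $i=0,\dots,I-1$, starting from $\ell^0_t=m_t-C_0$.

**The objective.** In stage $i$, every prefix $h$ and every pair $x\ne x'$ have a flow variable $b(h,x,x')\in[0,U]$, where $U=2nB_i$. Along a sequence $\omega$, let $e_t(b)$ be the net inflow accumulated by time $t$. The stage minimizes the expectation of
$$F_\omega(b)=\sum_{t,x,x'}d(x,x')\,b(\omega_{\le t},x,x')+\rho\,R\big(\ell^i-e(b)\big).$$

**The update rule.** All variables start at $b_0=\xi/(Tn^2\Delta)$. In iteration $j$, each prefix $h$ draws an independent completion $\omega$ and computes a subgradient $\gamma$ of $F_\omega$ at $b^j$, using a fixed linear programming routine. It then updates its own variables:
$$b^{j+1}(h,x,x')=\min\Big\{U,\ b^j(h,x,x')\exp\Big(-\frac{\eta\,\gamma(h,x,x')}{(1+\rho)\,d(x,x')}\Big)\Big\}.\tag{2}$$
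Let $\bar b$ be the average of the first $J=\lceil\eta^{-2}\ln(U/b_0)\rceil$ iterates. The stage returns $e^i=e(\bar b)$ and sets $\ell^{i+1}=\ell^i-e^i$.

**The output.** The fractional policy is $C_0+\sum_ie^i$, after patching. It is evaluated on demand. The variables at $h$ after an iteration depend only on earlier variables at the $T$ prefixes of one completion. We compute these recursively and store every sample drawn, so that repeated evaluations agree.

### 3.3 Online rounding

Sample a tree from Fact 2, and set
$$\delta=\frac{\varepsilon}{84H\sigma},\qquad\lambda=3+\frac3\varepsilon\ln\frac1\delta.\tag{3}$$

**The particles.** Start $k$ virtual particles at $C_0$. At time $t$, take an optimal transport plan $\pi_t$ from $z_{t-1}$ to $z_t$. Each particle at $x$ moves independently to $x'$ with probability $\pi_t(x,x')/z_{t-1}(x)$. The expected particle configuration is $z_t$, and the expected total distance traveled is $\operatorname{mov}(z)$.

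Each particle also has a fixed independent *priority*, uniform on $(0,1)$. At a given time, let $z_v$ be the fractional mass in node $v$. Let $N_v$ be the number of particles in $v$, and $N_v(\tau)$ the number of those with priority at most $\tau$.

**The quotas.** Draw $\theta$ uniformly from $[0,1)$ once, and define
$$g(s)=\big\lfloor(1-\varepsilon)s-\lambda+1+\theta\big\rfloor_+.$$
Since $\lambda\ge3$, this function is superadditive. It also satisfies
$$(1-\varepsilon)s-\lambda\le g(s)\le s,\qquad\mathbb E_\theta|g(s)-g(s')|\le|s-s'|.\tag{4}$$

**The configuration.** At each time, give the root $c_X=k$ servers and process the internal nodes $u$ from the top down.

1. Find the least $\tau_u\in[0,1]$ such that
$$\sum_{v\text{ child of }u}\max\{g(z_v),\,N_v-N_v(\tau_u)\}\le c_u.\tag{5}$$
2. Give each child $v$ a number $c_v$ of servers equal to its term in (5).
3. Park any remaining servers at a fixed point $x_u\in u$.

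Servers given to a leaf are placed at its point. The threshold exists because at $\tau=1$ the left side of (5) is $\sum_vg(z_v)\le g(z_u)\le c_u$. Informally, servers follow the particles, and particles of low priority surrender their servers to regions that fall below quota.

## 4 Analysis

Our main result holds for arbitrary demands.

**Theorem 1.** *Let $\varepsilon\in(0,1/2]$ and $\Lambda=\log(nkT\Delta/\varepsilon)$. For every metric and every demand law, there is an online algorithm with $k$ servers that uses $\exp(\Lambda^{O(1)}/\varepsilon^4)$ samples and operations and satisfies*
$$\mathbb E\operatorname{mov}(C)\le(1+\varepsilon)\,\mathrm{OPT}.$$
*With probability one, for all $t$ and $x$,*
$$C_t(x)\ge(1-\varepsilon)\,m_t(x)-O\Big(\frac1\varepsilon\log\frac{\log(4n\Delta)}{\varepsilon}\Big).$$

The additive error depends on neither $k$ nor $T$. Independent rounding with a union bound would give an error of order $\varepsilon^{-1}\log(nT)$, and only with high probability. For unit requests we obtain the following.

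**Theorem 2.** *For every metric and every request law, the following guarantees are achievable with $\exp(\log^{O(1)}(nkT\Delta))$ samples and operations. Both algorithms serve every request.*

*(a) For some integer $\beta=O(\log\log(4n\Delta))$, an algorithm that starts from $\beta C_0$ with $\beta k$ servers has expected cost at most $2\beta\,\mathrm{OPT}$.*

*(b) If the initial positions are distinct, an algorithm with $k$ servers has expected cost $O(\log n)\,\mathrm{OPT}$.*

Both theorems follow from two lemmas, proved in Appendices B and C.

**Lemma 1.** *The planner outputs $z_t\ge m_t$ with $\mathbb E\operatorname{mov}(z)\le(1+7\varepsilon)\,\mathrm{OPT}$, using $\exp(\Lambda^{O(1)}/\varepsilon^4)$ samples and operations.*

**Lemma 2.** *For every fixed fractional sequence $z$ with $z_0=C_0$, the rounding runs in polynomial time, always satisfies $C_t(x)\ge(1-\varepsilon)z_t(x)-\lambda$, and has $\mathbb E\operatorname{mov}(C)\le(1+\varepsilon)\operatorname{mov}(z)$.*

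The reason for Lemma 2 is that particle moves are paid at their true length, while only repairs are stretched by the tree. A region falls below quota with probability $e^{-\Omega(\varepsilon\lambda)}$. A doubly logarithmic $\lambda$ therefore cancels the logarithmic depth and stretch. The top-down rule also prevents a move inside a small region from triggering a repair at a larger scale.

*Proof of Theorem 1.* Apply both lemmas with $\varepsilon/10$. The rounding uses its own random bits, so we may condition on $z$. The additive error is given by (3). ∎

*Proof of Theorem 2.* For (a), apply Theorem 1 with $\varepsilon=1/2$ to the initial configuration $\beta C_0$ and the demands $\beta\mathbf 1_{r_t}$. The optimum of this instance is at most $\beta\,\mathrm{OPT}$. If $\lambda'$ is the additive error, then $\beta=\lceil2\lambda'+2\rceil$ ensures $C_t(r_t)\ge1$.

For (b), take $z$ from Lemma 1 with $\varepsilon=1/3$, and define a lazy version $\tilde z$ with $\tilde z_0=C_0$. At time $t$, an optimal plan from $\tilde z_{t-1}$ to $z_t$ carries at least $1-\tilde z_{t-1}(r_t)$ into $r_t$ from other points. Execute exactly this much of it. The distance to $z_t$ decreases by at least the cost paid, so $\operatorname{mov}(\tilde z)\le\operatorname{mov}(z)$. Since $\tilde z_t\le1$, Fact 3 applies. ∎

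## 5 Learning from a single stream

Suppose now that the requests follow an unknown law $P$. We can sample only from a sequence predictor $Q$ with full support. Its expected excess log loss on the whole stream is $\mathrm{KL}(P\|Q)$.

**Theorem 3.** *Let $\alpha$ be the approximation ratio in either part of Theorem 2. With the same number of servers and the same form of time bound, one can achieve expected cost*
$$O(\alpha)\,\big(\mathrm{OPT}(P)+k^2\Delta\,\mathrm{KL}(P\|Q)\big).$$

The proof is in Appendix D. As an example, let $P$ be an unknown Markov chain on $X$. Let $Q$ predict the first request uniformly and each later transition by the add-one rule. Each row contributes log loss regret at most $\ln\binom{T+n-1}{n-1}\le(n-1)\ln(T+1)$, so $\mathrm{KL}(P\|Q)\le n^2\ln(T+1)$. The price of learning is therefore logarithmic in $T$, with no assumption on mixing or on the smallest transition probability.

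## 6 Discussion

The main remaining question is whether a constant ratio is possible with exactly $k$ servers. By Lemma 1, constant-factor online rounding on general metrics would suffice in quasi-polynomial time. Our rounding needs spare capacity to make repairs rare.

The planner's exponent is large, and we do not know whether polynomially many samples suffice. When the law is an explicit list of scenarios, the fractional problem is a linear program of polynomial size. In that case, the algorithms of Theorems 1 and 2 run in polynomial time.

## References

- N. Bansal, N. Buchbinder, A. Mądry, J. Naor. A polylogarithmic-competitive algorithm for the k-server problem. *J. ACM*, 2015.
- S. Bubeck, C. Coester, Y. Rabani. The randomized k-server conjecture is false! *STOC*, 2023.
- S. Bubeck, M. Cohen, J. Lee, Y. T. Lee, A. Mądry. k-server via multiscale entropic regularization. *STOC*, 2018.
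- S. Cetin, Y. Chen, D. Goldberg. Online stochastic packing with general correlations. Preprint, 2025.
- C. Coester, A. Tudose. Markov metrical task systems. arXiv:2611.37867, 2026.
- S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat, S. Seddighin. Stochastic k-server: how should Uber work? *ICALP*, 2017.
- J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.
- A. Karlin, S. Phillips, P. Raghavan. Markov paging. *SIAM J. Comput.*, 2000.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inf. Comput.*, 1997.
- E. Koutsoupias, C. Papadimitriou. On the k-server conjecture. *J. ACM*, 1995.
- C. Lund, S. Phillips, N. Reingold. Paging against a distribution and IP networking. *JCSS*, 1999.
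- M. Manasse, L. McGeoch, D. Sleator. Competitive algorithms for server problems. *J. Algorithms*, 1990.
- OpenAI. Squared-logarithmic randomized k-server on arbitrary metrics. Preprint, 2026.
- C. Pabbaraju, A. Vakilian. New and improved bounds for Markov paging. *ICALP*, 2025.
- P. Raghavan, C. Thompson. Randomized rounding. *Combinatorica*, 1987.
- A. Shapiro, A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, 2005.
- J. Sherman. Nearly maximum flows in nearly linear time. *FOCS*, 2013.
- S. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.

## A Proof of Proposition 1

We discretize the constraints, encode them as server requests, and apply Fact 1.

**Discretization.** For an integer $q\ge1$, place $qB$ servers at every point. Call this configuration $A$, and let $K=qBn$. Define the demands
$$a_t(x)=\lfloor q(\ell_t(x)+B)\rfloor\quad(t\le T),\qquad a_{T+1}=A.$$
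They are nonnegative with sum at most $K$, and the last one forces a return to $A$. If $e\ge\ell$, then $A+qe_t\ge a_t$ for $t\le T$. By integrality of minimum-cost flows, the demands have an integral offline solution of cost at most $2qR(\ell)$.

**Encoding.** Let $\zeta=1/(K(T+1))$. On $X\times\{1,\dots,K\}$, give distinct points $(x,i)$ and $(x',i')$ the distance $d(x,x')+\zeta$. Servers start at the points $(x,i)$ with $i\le qB$. Encode a demand $a$ by $\lceil2K\Delta/\zeta\rceil$ sweeps through the set $\{(x,i):i\le a(x)\}$. The offline solution can keep its servers on the lowest indices at each point. Its cost on the encoded sequence is then at most $2qR(\ell)+1$.

Run the algorithm of Fact 1, whose ratio is $\chi=O(\log^3(nK))$. If it makes no move during some sweep, its projection onto $X$ meets the demand, and we use that configuration. Otherwise it pays at least $2K\Delta$, which covers a detour to any feasible configuration and back. This gives an online solution for the demands at no more than twice the algorithm's cost.

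**Removing the additive constant.** Concatenate $s$ independent copies of the demand process. The expected online cost is at most $2\chi s(2q\,\mathbb ER(\ell)+1)$, plus a constant independent of $s$. Each copy starts at $A$. Conditioned on the earlier copies and on all the algorithm's random bits, it is served by a deterministic online policy. Letting $s\to\infty$ shows that the best such policy has expected cost at most $2\chi(2q\,\mathbb ER(\ell)+1)$.

Subtract $A$ from this policy's configurations and divide by $q$. The result is an adapted correction with $e\ge\ell-1/q$. Patching by (1) gives
$$V(\ell)\le4\chi\,\mathbb ER(\ell)+\frac{2\chi+2nT\Delta}{q}.$$
A choice of $q$ polynomial in $nT\Delta B/\xi$ makes the last term at most $\xi$. ∎

## B Proof of Lemma 1

For the analysis, draw the samples for all prefixes and iterations in advance. Evaluation on demand produces the same output distribution.

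### B.1 One stage

Condition on the samples of earlier stages, so that $\ell^i$ is a fixed constraint process. Write $V_i=V(\ell^i)$. Since $\|e^i_t\|_\infty\le TnU=2Tn^2B_i$, induction shows that the entries of $\ell^i$ lie in $[-B_i,B_i]$. We claim that
$$\mathbb E\big[\operatorname{mov}(e^i)+\rho R(\ell^{i+1})\big]\le(1+3\varepsilon)V_i+\xi.\tag{6}$$

Let $e^*$ attain $V_i$, and let $b^*$ consist of optimal transport plans for its increments. Each $e^*_t$ has sum zero and entries at least $-B_i$, so $b^*\le U$. Moreover, $\mathbb E_\omega F_\omega(b^*)=V_i$.

The function $F_\omega$ is finite and convex on all real vectors $b$, because $R$ is the value of a feasible linear program whose right-hand side is affine in $b$. Changing $b(h,x,x')$ by $s$ changes $R$ by at most $|s|\,d(x,x')$, since a correction can undo the change. Hence
$$|\gamma(h,x,x')|\le(1+\rho)\,d(x,x').$$

Each coordinate of (2) thus has the form $y_{j+1}=\min\{U,y_je^{-\eta s_j}\}$ with $|s_j|\le1$. We use the standard analysis of this update (Kivinen and Warmuth, 1997). For $u\in[0,U]$, let $\Phi(y)=u\ln(u/y)-u+y$. Truncation at $U$ cannot increase $\Phi$, and $e^{-a}\le1-a+a^2$ for $|a|\le1$. Therefore
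$$\Phi(y_{j+1})-\Phi(y_j)\le-\eta s_j(y_j-u)+\eta^2y_j.$$
Summing over $j$ gives
$$\sum_{j=1}^Js_j(y_j-u)\le\frac{u\ln(U/b_0)+b_0}{\eta}+\eta\sum_{j=1}^Jy_j.\tag{7}$$

Apply (7) with $u=b^*(h,x,x')$. Multiply by $(1+\rho)P(h)d(x,x')/J$, sum over all coordinates, and take expectations. The completions of iteration $j$ are independent of $b^j$. By convexity, the left side is therefore at least $\bar F-V_i$, where $\bar F=J^{-1}\sum_j\mathbb EF_\omega(b^j)$.

For the right side, the choices of $J$ and $\eta$ give $(1+\rho)/(\eta J)\le\varepsilon/\ln(U/b_0)$ and $(1+\rho)\eta=\varepsilon$. Also, the flow cost is at most $F_\omega$. We conclude that
$$\bar F-V_i\le\varepsilon V_i+\varepsilon\xi+\varepsilon\bar F.$$
For $\varepsilon\le1/3$, this yields $\bar F\le(1+3\varepsilon)V_i+\xi$. Convexity at $\bar b$ proves (6).

### B.2 Combining the stages

Proposition 1 and (6) imply
$$\mathbb EV_{i+1}\le\frac\kappa\rho(2\,\mathbb EV_i+\xi)+\xi\le\varepsilon\,\mathbb EV_i+2\xi.$$
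Thus $\mathbb EV_i\le\varepsilon^iV_0+3\xi$. By (6), the total expected movement of all stages is at most $(1+6\varepsilon)V_0+7I\xi$.

Since $V_0\le kT\Delta$, we also have $\mathbb EV_I\le4\xi$. Nonzero distances are at least one, so $\|(\ell^I_t)_+\|_1\le R(\ell^I)$. Moreover, $\mathbb ER(\ell^I)\le\mathbb EV_I$. By (1), patching costs at most $8T\Delta\xi$ in expectation. For sufficiently large $c$, the total is at most
$$(1+6\varepsilon)V_0+\varepsilon.$$

The planner starts at the first demand that $C_0$ does not meet. Conditioned on that prefix, the integral optimum from $C_0$ is at least $\max\{1,V_0\}$. The expectation of this conditional optimum, counted as zero if no such demand occurs, is at most $\mathrm{OPT}$, because any policy can postpone its earlier moves. This proves the ratio $1+7\varepsilon$.

Finally, $I=O(\Lambda)$, $\log B_I=O(\Lambda^2)$ and $\kappa=O(\Lambda^6)$. The stages therefore have $\Lambda^{O(1)}/\varepsilon^4$ iterations in total. The evaluation recursion has this depth and branching factor $T$, which gives the time bound. ∎

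## C Proof of Lemma 2

Coverage follows from (4), because every leaf receives $c_v\ge g(z_v)$. At time zero we have $N_v=z_v\ge g(z_v)$. All thresholds then vanish, and the procedure returns $C_0$. It remains to bound the movement.

### C.1 Stability of the allocation

Define
$$y_v=c_v-N_v,\qquad f_v(\tau)=\max\{g(z_v)-N_v,\,-N_v(\tau)\}.$$
The root has $y_X=0$, and a child $v$ of $u$ has $y_v=f_v(\tau_u)$. Each $f_v$ is nonincreasing. Priorities are almost surely distinct, so the left side of (5) decreases in unit steps. Hence
$$\sum_{v\text{ child of }u}f_v(\tau_u)\le y_u,\qquad\text{with equality if }\tau_u>0.\tag{8}$$

Let $x_v$ denote the point of $v$ when $v$ is a leaf. The server configuration minus the particle configuration equals
$$\sum_{v\ne X}y_v\big(\mathbf 1_{x_v}-\mathbf 1_{x_{\mathrm{parent}(v)}}\big).$$
Fix one time step, and use primes for quantities after it. Since $d(x_v,x_{\mathrm{parent}(v)})\le w_v$, the servers pay at most the distance traveled by the particles plus $\sum_vw_v|y'_v-y_v|$.

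For a child $v$ of $u$, let $a_v=|f'_v(\tau_u)-f_v(\tau_u)|$. Both terms use the *old* threshold.

**Lemma 3.** *We have $\sum_vw_v|y'_v-y_v|\le4\sum_vw_va_v$.*

*Proof.* Fix $u$, and let sums range over its children. The differences $f'_v(\tau'_u)-f'_v(\tau_u)$ all have the same sign.

If $\tau'_u>\tau_u$, then (8) is an equality after the step, and
$$\sum f'_v(\tau_u)-\sum f'_v(\tau'_u)\le y_u+\sum a_v-y'_u.$$
If $\tau'_u<\tau_u$, then (8) is an equality before the step, and
$$\sum f'_v(\tau'_u)-\sum f'_v(\tau_u)\le y'_u-y_u+\sum a_v.$$
In every case, including equal thresholds,
$$\sum|y'_v-y_v|\le|y'_u-y_u|+2\sum a_v.$$
By induction, the total change at depth $h$ is at most twice the sum of $a_v$ over depths up to $h$. The claim follows because the weights halve at each depth. ∎

### C.2 Repairs are rare

Note that $H\delta\le\varepsilon/2$. At a given time, call a node $v$ *poor* if
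$$N_v-N_v(H\delta)<g(z_v).$$
For an internal node $u$ at depth $h$, let $S_u$ be the sum of $g(z_v)$ over its poor children. Call $u$ *overloaded* if $S_u$ exceeds the number of particles in $u$ with priority in $(h\delta,(h+1)\delta]$.

**Lemma 4.** *If $u$ has depth $h$, and neither $u$ nor any ancestor is overloaded, then $\tau_u\le(h+1)\delta$.*

*Proof.* We have $c_u\ge N_u-N_u(h\delta)$. This holds directly at the root, and elsewhere by induction applied to the parent. Evaluate (5) at $\tau=(h+1)\delta\le H\delta$. A child that is not poor contributes $N_v-N_v(\tau)$, and a poor child contributes at most $g(z_v)$ more. The sum is therefore at most
$$N_u-N_u(\tau)+S_u\le N_u-N_u(h\delta)\le c_u.\qquad∎$$

**Lemma 5.** *Condition on the tree, on $\theta$, and on the trajectory and priority of any one particle. At any fixed time, each node is poor with probability at most $\delta^3$ and overloaded with probability at most $9\delta$.*

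*Proof.* A node with $g(z_v)=0$ is never poor. Otherwise, count the other particles in $v$ whose priority exceeds $H\delta$. This is a sum of independent indicators, with mean $\mu$ satisfying
$$(1-\varepsilon/2)z_v-1\le\mu\le z_v.$$
Since $g(z_v)\le(1-\varepsilon)z_v-\lambda+2$, the Chernoff bound and $(a+b)^2\ge4ab$ give
$$\Pr(v\text{ is poor})\le\exp\Big(-\frac{(\varepsilon z_v/2+\lambda-3)^2}{2z_v}\Big)\le e^{-\varepsilon(\lambda-3)}=\delta^3.$$

It follows that $\mathbb ES_u\le\delta^3z_u$. If $z_u\le\delta^{-2}$, then overloading requires $S_u\ge1$, which has probability at most $\delta$.

If $z_u>\delta^{-2}$, count the other particles in $u$ with priority in $(h\delta,(h+1)\delta]$. This count has mean at least $\delta(z_u-1)\ge\delta z_u/2$, and its variance is at most its mean. By Chebyshev's inequality, it is below $\delta z_u/4$ with probability at most $8/(\delta z_u)\le8\delta$. By Markov's inequality, $S_u>\delta z_u/4$ with probability at most $4\delta^2\le\delta$. Outside these two events, $u$ is not overloaded. ∎

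### C.3 The movement bound

Fix the tree, a time step, and a child $v$ of $u$. Let $\mathcal B_v$ be the event that at least one of the following occurs:

- $u$ or one of its ancestors is overloaded before the step;
- $v$ is poor before or after the step.

Under the conditioning of Lemma 5, its probability is at most $9H\delta+2\delta^3\le10H\delta$.

Let $M_v$ be the number of particles that enter or leave $v$ during the step. We always have
$$a_v\le M_v+|g(z'_v)-g(z_v)|.$$
Outside $\mathcal B_v$, Lemma 4 gives $\tau_u\le H\delta$. Then $f_v(\tau_u)=-N_v(\tau_u)$ and $f'_v(\tau_u)=-N'_v(\tau_u)$. In this case $a_v$ is at most the number of crossing particles with priority at most $H\delta$.

Condition on each particle in turn to bound the terms involving $M_v$, and on $\theta$ to bound the quota term. Using (4) and $|z'_v-z_v|\le\mathbb EM_v$, we obtain
$$\mathbb Ea_v\le H\delta\,\mathbb EM_v+10H\delta\big(\mathbb EM_v+|z'_v-z_v|\big)\le21H\delta\,\mathbb EM_v.$$

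The particles are independent of the tree, so Fact 2 gives $\mathbb E\sum_vw_vM_v\le\sigma\|z'-z\|$. By Lemma 3, the expected cost beyond that of the particles is at most
$$84H\delta\sigma\,\|z'-z\|=\varepsilon\,\|z'-z\|.$$
Summing over time proves Lemma 2. ∎

## D Proof of Theorem 3

**Epochs.** Close an epoch as soon as the offline cost of serving its requests from $C_0$ reaches $2k\Delta$. This cost is then at most $3k\Delta$. Given the history $h$ before an epoch, let $P_h$ and $Q_h$ be the laws of its requests, padded with empty demands. The proof of Theorem 2 is unaffected by empty demands. A sampler for $Q$ yields one for $Q_h$.

Any $k$-server policy pays at least $k\Delta$ in each closed epoch, and joining it from $C_0$ costs at most $k\Delta$. Applying this to an optimal policy gives
$$\mathbb E\sum_{\text{epochs}}\mathrm{OPT}(P_h)\le2\,\mathrm{OPT}(P).\tag{9}$$

**Truncation.** Simulate the work function algorithm from $C_0$ during each epoch. By Fact 4, joining it at any moment and following it to the end of the epoch costs at most some $W=O(k^2\Delta)$. *Truncate* a policy by making this switch just before its cost in the epoch would exceed $W$. The truncated cost is at most $2W$, and at most twice the original cost.

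In each epoch, run the truncated algorithm of Theorem 2 for $Q_h$. Afterwards, return the servers to their initial positions, which at most doubles the cost.

**Change of measure.** Write $D_h=\mathrm{KL}(P_h\|Q_h)$. For any function $0\le f\le2W$ of the epoch's requests, the triangle inequality gives
$$\Big|\sqrt{\mathbb E_{P_h}f}-\sqrt{\mathbb E_{Q_h}f}\Big|^2\le2W\sum_\omega\Big(\sqrt{P_h(\omega)}-\sqrt{Q_h(\omega)}\Big)^2\le2WD_h.$$
Each expectation is thus at most twice the other, plus $4WD_h$.

Apply this to the truncation of an optimal policy for $P_h$, extended arbitrarily outside the support of $P_h$. We get
$$\mathrm{OPT}(Q_h)\le4\,\mathrm{OPT}(P_h)+4WD_h.$$
Apply it next to our truncated algorithm, with $f$ averaged over the algorithm's random bits. Its expected cost under $P_h$ is at most
$$4\alpha\,\mathrm{OPT}(Q_h)+4WD_h=O(\alpha)\big(\mathrm{OPT}(P_h)+WD_h\big).$$
Epochs end at stopping times, so the chain rule gives $\mathbb E\sum_{\text{epochs}}D_h=\mathrm{KL}(P\|Q)$. Summing over epochs and using (9) completes the proof. ∎
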